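# The Sensitivity of Strategyproof Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression mechanism has *sensitivity* $K$ if changing one label by $t$ moves no prediction by more than $K|t|$. Least squares has sensitivity at most $1$. We show that, for $n\ge 2d+2$ agents, $d$ features and $K\geq1$, there are feature vectors on which every strategyproof mechanism of sensitivity $K$ has squared-error approximation ratio at least $dn/(16K^2)$. The bound extends to lotteries over such mechanisms, and for $K\le\sqrt{n/(d+1)}$ a lottery matches it up to an absolute constant. A deterministic group-strategyproof mechanism achieves ratio $C_d(1+n/K^2)$, where $C_d$ depends only on $d$. For fixed $d$, a sufficiently large constant ratio therefore costs sensitivity $\Theta(\sqrt n)$ in the worst case. In contrast, $L_1$ minimization with nonnegative weights and a convex regularizer needs sensitivity $\Omega(n)$ for a constant ratio, already on worst-case features with $d=1$.

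## 1 Introduction

A regression algorithm that collects its labels from people faces two kinds of error at once. Some errors are strategic: a source misreports because she cares about the prediction she will receive. Others are incidental, as when a value is rounded or measured imprecisely. Mechanism design removes the first kind by making truthful reporting a dominant strategy. This paper asks what happens to the second kind as a result.

Earlier work evaluates regression mechanisms by three criteria: i) incentives, ii) efficiency, and iii) stability. On incentives, Dekel et al. [6] study empirical risk minimization with the $L_1$ loss ($L_1$-ERM), and Perote and Perote-Peña [14] study repeated medians. Chen, Podimata and Shah [5] add weights and convex regularizers to the former and correct the conditions under which the latter are strategyproof. Chen et al. [4] extend resistant lines to higher dimensions. On efficiency, Huang et al. [10] prove that leverage-weighted $L_1$-ERM approximates the least-squares loss within a factor of $d+2$, for $d$ features and an intercept. They also prove that no lottery over strategyproof mechanisms does better. Volume sampling [7] attains the same factor.

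Less is known about stability. The characterization in [5] gives each agent an *influence region*, outside which her outcome does not respond to her report. That paper links this property to the sensitivity analysis of Narula and Wellington [13], who regard it as robustness to fluctuations in the labels. However, the property says nothing about how strongly an agent inside her region moves the outcomes of the *other* agents. The instability of $L_1$ regression has been noticed before [8], and stability has been studied extensively without incentives [9, 3, 11]. We know of no trade-off between stability and accuracy that applies to all strategyproof regression mechanisms.

**Our contributions.** We determine how far this robustness can be extended, in the worst case over feature vectors. Theorem 1 shows that sensitivity $K$ forces approximation ratio $\Omega(dn/K^2)$ when $n\ge2d+2$. It requires no equivariance or anonymity, and it has a counterpart for Gaussian noise. Theorem 2 gives a lottery with ratio $O(d^2+dn/K^2)$. Hence, for $1\le K\le\sqrt{n/(d+1)}$, the best ratio $R$ among lotteries satisfies
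$$R\,K^2=\Theta(dn),$$
with absolute constants. Theorem 3 gives a deterministic group-strategyproof mechanism that is optimal up to a factor depending only on $d$. The ratio-optimal mechanisms of [7, 10] have no sensitivity bound in terms of $n$ and $d$. Theorem 4 shows that retuning $L_1$-ERM cannot close the gap: for $d=1$, every choice of nonnegative weights and convex regularizer with a constant ratio has worst-case sensitivity $\Omega(n)$, whereas $O(\sqrt n)$ is achievable.

## 2 Model

Each agent $i\in N=[n]$ has a public feature vector $\boldsymbol x_i\in\mathbb R^d$, where $d\ge1$, and a private label $y_i\in\mathbb R$. The feature vectors may repeat, and they affinely span $\mathbb R^d$. Put $p=d+1$. We identify an affine function $f$ with the vector $(f(\boldsymbol x_i))_{i\in N}$. These vectors form a $p$-dimensional subspace $V\subseteq\mathbb R^n$, with orthogonal projector $P$. A mechanism is a map $M:\mathbb R^n\to V$, which may depend on $\boldsymbol x$.

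Agent $i$ has single-peaked preferences over her outcome $M_i$, with peak $y_i$. The mechanism is *strategyproof* if no agent with such preferences can gain by misreporting. By [5, Theorem 4], which builds on Moulin [12], this holds exactly when
$$M_i(\boldsymbol y)=\operatorname{med}(y_i,\ell_i,h_i),\tag{1}$$
where $\ell_i,h_i\in\mathbb R\cup\{\pm\infty\}$ depend only on $\boldsymbol y_{-i}$. To prove *group-strategyproofness*, we show that any joint misreport that changes the output moves some misreporting agent's outcome away from her peak, without crossing it. If preferences are strict on each side of the peak, she is strictly worse off.

A *lottery* draws a strategyproof mechanism independently of the reports, with the output jointly measurable in the draw and the reports. Its *approximation ratio* is the least $R$ such that
$$\mathbb E\|M(\boldsymbol y)-\boldsymbol y\|^2\le R\,\|\boldsymbol y-P\boldsymbol y\|^2\qquad\text{for all }\boldsymbol y.$$
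Norms are Euclidean unless marked otherwise. Note that $\|M(\boldsymbol y)-\boldsymbol y\|^2=\|M(\boldsymbol y)-P\boldsymbol y\|^2+\|\boldsymbol y-P\boldsymbol y\|^2$.

**Definition 1** (Sensitivity)**.** A deterministic mechanism has sensitivity at most $K$ if $\|M(\boldsymbol y)-M(\boldsymbol y')\|_\infty\le K|y_j-y'_j|$ whenever $\boldsymbol y$ and $\boldsymbol y'$ differ only in one coordinate $j$. A lottery has sensitivity at most $K$ if every realization does.

This is a finite-sample relative of Hampel's local-shift sensitivity [9]. Least squares has sensitivity at most $1$, since $|P_{ij}|\le1$.

A *basis* is a set $B$ of $p$ agents with affinely independent features. The *dictatorship* $D_B$ interpolates their reports, so $D_B(\boldsymbol y)_i=\sum_{j\in B}c_{ij}y_j$, where the $c_{ij}$ are the barycentric coordinates of $\boldsymbol x_i$. It is group-strategyproof, and its sensitivity is $\max_{i,j}|c_{ij}|$. We use a weighted form of the standard maximum-volume argument (see [1]).

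**Lemma 1.** *For any $t_1,\dots,t_n>0$, some basis satisfies $|c_{ij}|\le t_i/t_j$ for all $i\in N$ and $j\in B$.*

*Proof.* Choose $B$ to maximize the volume of its simplex divided by $\prod_{j\in B}t_j$. By Cramer's rule, replacing $j$ with $i$ multiplies this quantity by $|c_{ij}|\,t_j/t_i$. ∎

## 3 Sensitivity of Strategyproof Linear Regression

**A lower bound for all mechanisms.** We first show that an accurate strategyproof mechanism usually interpolates a basis. The proof combines Stein's identity [15] with averaging over translations in $V$. Huang et al. [10] use such averaging for their efficiency lower bounds.

**Lemma 2.** *Let $M$ be a lottery. Let $\boldsymbol y=\boldsymbol v+\boldsymbol\xi$, where $\boldsymbol v\sim\mathcal N(0,L^2P)$ and $\boldsymbol\xi\sim\mathcal N(\boldsymbol\mu,\sigma^2I)$ with $\sigma>0$, and where $M,\boldsymbol v,\boldsymbol\xi$ are independent. Suppose that $\mathbb E\|M(\boldsymbol y)-P\boldsymbol y\|^2$ stays bounded as $L\to\infty$. Then, with probability tending to $1$, $M(\boldsymbol y)=D_B(\boldsymbol y)$ for some basis $B$.*

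*Proof.* Let $G=M(\boldsymbol y)-P\boldsymbol y\in V$, and let $\Sigma=\sigma^2I+L^2P$ be the covariance of $\boldsymbol y$. By (1), $G_i$ is Lipschitz in $y_i$. Integrating by parts in each coordinate separately gives
$$\mathbb E\sum_i\frac{\partial M_i}{\partial y_i}-p=\mathbb E\langle G,\Sigma^{-1}(\boldsymbol y-\boldsymbol\mu)\rangle=\frac{\mathbb E\langle G,P(\boldsymbol y-\boldsymbol\mu)\rangle}{\sigma^2+L^2}.$$
Since $\mathbb E\|P(\boldsymbol y-\boldsymbol\mu)\|^2=p(\sigma^2+L^2)$, the right side tends to $0$ by Cauchy–Schwarz.

Let $Z=\{i:M_i(\boldsymbol y)=y_i\}$. By (1), $\sum_i\partial M_i/\partial y_i\le|Z|$ almost surely, so $\mathbb E|Z|\ge p-o(1)$. An affine dependence among the features in $Z$ would force $\boldsymbol y$ to satisfy one of finitely many nontrivial linear equations. Thus these features are almost surely affinely independent, and $|Z|\le p$. It follows that $Z$ is a basis with probability $1-o(1)$. ∎

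**Theorem 1.** *Let $K\ge1$, $n\ge d+2$ and $m=\lfloor(n-d)/2\rfloor$. There are feature vectors with the following property. If the realization of a lottery $M$ has sensitivity at most $K$ with probability at least $q$, then:*

1. *the approximation ratio of $M$ is at least $q\,dm/(4K^2)$;*
2. *for $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I)$, we have $\sup_{\boldsymbol v\in V}\mathbb E\|M(\boldsymbol v+\boldsymbol\xi)-\boldsymbol v\|^2\ge q\,\sigma^2dm/(4K^2)$.*

Taking $q=1$ covers deterministic mechanisms. If $n\ge2d+2$, then $m\ge n/4$, and the first bound is at least $dn/(16K^2)$. For comparison, least squares has error $\sigma^2(d+1)$ in the second part.

*Proof.* Let $\epsilon=1/(\sqrt2K)$, and choose $\boldsymbol s\in\{\pm1\}^d$ with $\sum_js_j\in\{0,1\}$. Place agent $j\le d$ at the unit vector $\boldsymbol e_j$, and call these agents *remote*. Place $m$ agents at the origin, and the remaining agents, at least $m$ of them, at $\epsilon\boldsymbol s$.

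A basis $B$ that omits remote agent $j$ must use each of the other $d+1$ locations. The affine function $\boldsymbol x\mapsto x_j/(\epsilon s_j)$ equals $1$ at $\epsilon\boldsymbol s$ and vanishes at the other locations of $B$. Its value at $\boldsymbol e_j$ is $\pm1/\epsilon$. Therefore some agent $b\in B$ moves the outcome of $j$ under $D_B$ at rate $1/\epsilon>K$. A mechanism of sensitivity at most $K$ can then agree with $D_B$ on at most one point of each line parallel to the $b$-th coordinate axis. By Fubini's theorem, they agree only on a null set.

In either part we may assume that the quantity to be bounded is finite, and then Lemma 2 applies. Let $\mathcal G$ be an event of probability at least $q$, depending only on the draw of $M$, on which the sensitivity is at most $K$. On $\mathcal G$, outside an event of probability $o(1)$, the affine function $f=M(\boldsymbol y)-\boldsymbol v$ satisfies
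$$f(\boldsymbol e_j)=\xi_j\qquad\text{for all }j\le d.\tag{2}$$

Consider any $f$ satisfying (2). Write $\alpha=f(0)$ and $z=\sum_{j\le d}s_j\xi_j$. Then $f(\epsilon\boldsymbol s)=\gamma\alpha+\epsilon z$, where $\gamma=1-\epsilon\sum_js_j\in(0,1]$. Hence
$$\sum_{i>d}f(\boldsymbol x_i)^2\ge m\big(\alpha^2+(\gamma\alpha+\epsilon z)^2\big)\ge\frac{m\epsilon^2z^2}{1+\gamma^2}\ge\frac{mz^2}{4K^2}.\tag{3}$$

For part 2, take $\boldsymbol\mu=0$. The law of $z$ does not depend on $L$, the event $\mathcal G$ is independent of $z$, and $\mathbb Ez^2=d\sigma^2$. Taking expectations in (3) and letting $L\to\infty$ proves the claim.

For part 1, let $\boldsymbol\mu$ equal $\boldsymbol s$ on the remote agents and $0$ elsewhere. Let $\Psi(\boldsymbol\xi)$ be the minimum of $\|f-\boldsymbol\xi\|^2$ over affine $f$ satisfying (2). This is a quadratic function of $\boldsymbol\xi$, and (3) gives $\Psi(\boldsymbol\mu)\ge md^2/(4K^2)$. Since $\|\boldsymbol y-P\boldsymbol y\|\le\|\boldsymbol\xi\|$, letting $L\to\infty$ shows that the ratio $R$ satisfies $R\,\mathbb E\|\boldsymbol\xi\|^2\ge q\,\mathbb E\Psi(\boldsymbol\xi)$. Now let $\sigma\to0$ and use $\|\boldsymbol\mu\|^2=d$. ∎

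**Lotteries over dictatorships.** The dependence on $n$, $d$ and $K$ in Theorem 1 is tight.

**Theorem 2.** *For all feature vectors and all $K\ge1$, some lottery over dictatorships has sensitivity at most $K$ and approximation ratio at most $1+2\big(p+\sqrt{pn}/K\big)^2$. If $K\le\sqrt{n/p}$, this is at most $18\,dn/K^2$.*

*Proof.* The case $n=p$ is trivial, so assume $n>p$. For $\boldsymbol r=\boldsymbol y-P\boldsymbol y$, we have $\|D_B(\boldsymbol y)-\boldsymbol y\|^2=\|\boldsymbol r\|^2+\|D_B(\boldsymbol r)\|^2$.

Consider the game in which one player picks a basis of sensitivity at most $K$, the other picks a unit vector $\boldsymbol r\perp V$, and the first pays $\|D_B(\boldsymbol r)\|^2$. There are finitely many bases, and the payment is linear in $\boldsymbol r\boldsymbol r^T$. By the minimax theorem, it suffices to find, for each distribution of $\boldsymbol r$, one such basis with $\mathbb E\|D_B(\boldsymbol r)\|^2\le2(p+\sqrt{pn}/K)^2$.

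Let $\sigma_i^2=\mathbb Er_i^2$, so that $\sum_i\sigma_i^2=1$. Set
$$t_i=\operatorname{med}\big(\sigma_i,\ 1/\sqrt n,\ K/\sqrt n\big),$$
and take the basis from Lemma 1. Its sensitivity is at most $\max_{i,j}t_i/t_j\le K$. Moreover,
$$|D_B(\boldsymbol r)_i|\le t_i\sum_{j\in B}\frac{|r_j|}{t_j},\qquad \sum_it_i^2\le\sum_i\Big(\sigma_i^2+\frac1n\Big)=2.$$
By Minkowski's inequality,
$$\big(\mathbb E\|D_B(\boldsymbol r)\|^2\big)^{1/2}\le\sqrt2\sum_{j\in B}\frac{\sigma_j}{t_j}\le\sqrt2\sum_{j\in B}\Big(1+\frac{\sigma_j\sqrt n}K\Big)\le\sqrt2\Big(p+\frac{\sqrt{pn}}K\Big).$$
Finally, if $K\le\sqrt{n/p}$, the ratio is at most $1+8pn/K^2\le9pn/K^2\le 18dn/K^2$. ∎

**Weighted resistant hyperplanes.** In fixed dimension, randomization is unnecessary. We use a weighted version of the generalized resistant hyperplanes of Chen et al. [4], which set the median residual to zero in each of $p$ well-separated groups. The new ingredient is the choice of groups and weights.

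**Theorem 3.** *For all feature vectors and all $K\ge1$, some deterministic group-strategyproof mechanism has sensitivity at most $K$ and approximation ratio at most $C_d(1+n/K^2)$, where $C_d=(d+1)^{O(d)}$.*

*Proof.* Let $B_0$ be the basis from Lemma 1 with all $t_i=1$. The dictatorship $D_{B_0}$ has sensitivity $1$ and ratio at most $1+pn$, which suffices if $K<8p^{5/2}$. Otherwise put $k=K/(8p^{5/2})\ge1$ and $A=n/k^2$.

*Coordinates.* Set $\pi_i=1+A$ for $i\in B_0$ and $\pi_i=1$ otherwise, so that $\sum_i\pi_i\le(p+1)n$. Take a basis of the space $V$ that is orthonormal for $\sum_i\pi_iv_i^2$. Each $\boldsymbol v\in V$ then has the form $v_i=\boldsymbol a_i^T\boldsymbol\beta$ with $\|\boldsymbol\beta\|^2=\sum_i\pi_iv_i^2$. Since $\|\boldsymbol v\|_\infty\le\sum_{j\in B_0}|v_j|$, we have
$$\|\boldsymbol v\|\le\|\boldsymbol\beta\|,\qquad\|\boldsymbol v\|_\infty\le\sqrt{p/A}\,\|\boldsymbol\beta\|.\tag{4}$$
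No $\boldsymbol a_i$ is zero, because $V$ contains the constants. Give agent $i$ the direction $\boldsymbol\theta_i=\boldsymbol a_i/\|\boldsymbol a_i\|$ and the mass $\omega_i=\pi_i\|\boldsymbol a_i\|^2$. Then $\sum_i\omega_i\boldsymbol\theta_i\boldsymbol\theta_i^T=I$, and the total mass is $p$.

*Groups.* Let $\Gamma=p\sqrt{2p}$. Using a maximal $1/(4\Gamma)$-separated set, partition the unit sphere into $J\le(1+8\Gamma)^p$ cells of diameter at most $1/(2\Gamma)$. Discard the agents with $\|\boldsymbol a_i\|^2<1/(4(p+1)n)$. Group the rest by the cell containing their direction, and discard the groups of mass less than $1/(4J)$.

Each step discards mass at most $1/4$. The survivors therefore satisfy $\sum_i\omega_i(\boldsymbol\theta_i^T\boldsymbol\beta)^2\ge\|\boldsymbol\beta\|^2/2$. So for every $\boldsymbol\beta$, some survivor has $|\boldsymbol\theta_i^T\boldsymbol\beta|\ge\|\boldsymbol\beta\|/\sqrt{2p}$.

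Choose surviving directions $\boldsymbol u_1,\dots,\boldsymbol u_p$ with the largest absolute determinant, and let $S_t$ be the group of $\boldsymbol u_t$. By Cramer's rule, every surviving direction is a combination of the $\boldsymbol u_t$ with coefficients in $[-1,1]$. Writing $\|\boldsymbol\beta\|_*=\max_t|\boldsymbol u_t^T\boldsymbol\beta|$, we obtain
$$\|\boldsymbol\beta\|\le\Gamma\|\boldsymbol\beta\|_*,\qquad|(\boldsymbol\theta_i-\boldsymbol u_t)^T\boldsymbol\beta|\le\tfrac12\|\boldsymbol\beta\|_*\quad\text{for }i\in S_t.\tag{5}$$

*The mechanism.* Let $\operatorname{med}_t$ be the lower weighted median over $i\in S_t$, with weights $\omega_i$. The mechanism returns the $\boldsymbol\beta$ satisfying
$$\operatorname{med}_t\big(y_i/\|\boldsymbol a_i\|-\boldsymbol\theta_i^T\boldsymbol\beta\big)=0\qquad\text{for all }t.$$
Equivalently,
$$\boldsymbol u_t^T\boldsymbol\beta=\operatorname{med}_t\big(y_i/\|\boldsymbol a_i\|-(\boldsymbol\theta_i-\boldsymbol u_t)^T\boldsymbol\beta\big)\qquad\text{for all }t.\tag{6}$$
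A weighted median is $1$-Lipschitz in the maximum norm. By (5), equation (6) describes a fixed point of a $\frac12$-contraction in $\|\cdot\|_*$, so it has exactly one solution.

*Incentives.* Suppose that misreporting $\boldsymbol y'$ instead of $\boldsymbol y$ changes $\boldsymbol\beta$ to $\boldsymbol\beta'\ne\boldsymbol\beta$, and the outcomes from $f$ to $f'$. Choose $t$ attaining $\|\boldsymbol\beta'-\boldsymbol\beta\|_*$. By (5), the outcomes in $S_t$ either all rise strictly or all fall strictly.

Suppose they rise. At least half the mass of $S_t$ has $y_i\le f_i$, and less than half has $y'_i<f'_i$. Hence some agent has $y_i\le f_i<f'_i\le y'_i$. If they fall, the same count gives an agent with $y'_i\le f'_i<f_i\le y_i$. In both cases she misreported, and her outcome moved away from her peak.

*Sensitivity.* Comparing (6) for two profiles gives
$$\|\boldsymbol\beta-\boldsymbol\beta'\|_*\le2\max_{i\in\bigcup_t S_t}\frac{|y_i-y'_i|}{\|\boldsymbol a_i\|}\le4\sqrt{(p+1)n}\,\|\boldsymbol y-\boldsymbol y'\|_\infty.$$
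By (4) and (5), the outcomes move by at most $4\Gamma\sqrt{p(p+1)}\,k\,\|\boldsymbol y-\boldsymbol y'\|_\infty\le K\|\boldsymbol y-\boldsymbol y'\|_\infty$.

*Efficiency.* The mechanism commutes with translations by $V$, so it suffices to consider a profile $\boldsymbol r\perp V$. Let $z_t=\operatorname{med}_t(r_i/\|\boldsymbol a_i\|)$. At least half the mass of $S_t$ has $|r_i|/\|\boldsymbol a_i\|\ge|z_t|$. Therefore
$$\frac{z_t^2}{8J}\le\sum_i\pi_ir_i^2\le(1+A)\|\boldsymbol r\|^2.$$
By (5) and (6), $\|\boldsymbol\beta\|_*\le2\max_t|z_t|$. Together with (4) and (5), this yields $\|M(\boldsymbol r)\|^2\le64p^3J(1+A)\|\boldsymbol r\|^2$. Since $A=64p^5n/K^2$, the bound follows. ∎

**$L_1$-ERM.** The mechanisms of [5, Theorem 1] minimize
$$\Phi_{\boldsymbol y}(f)=\sum_iw_i|y_i-f(\boldsymbol x_i)|+h(f),$$
and break ties by the Euclidean norm of the coefficients. We take $w_i\ge0$ and $h$ real-valued and convex. Both may depend on $\boldsymbol x$.

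With uniform or leverage weights and $h=0$, the sensitivity is unbounded even for six agents. Take features $(-1,-1,-\delta,\delta,1,1)$ and labels $(1,-1,0,0,1,-1)$. Near this profile the fit passes through the two middle agents, so its sensitivity exceeds $1/(2\delta)$. Volume sampling also selects this pair with positive probability. The next theorem shows that no other weights or regularizer can match Theorem 3.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for $d=1$. For every $R\ge1$ and $n\ge CR^4$, there are distinct features on which every $L_1$-ERM mechanism of the above form with approximation ratio at most $R$ has sensitivity at least $cn/R^{3/2}$.*

The proof finds a profile at which the votes of most agents nearly cancel, so that a short block of agents controls the slope. The cancellation step uses the basic-solution rounding familiar from Beck and Fiala [2].

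*Proof.* Let $m=n-1$. Place *ordinary* agents at $1,\dots,m$ and one *remote* agent at $(m+1)/2+\Delta$, where $\Delta=m^{3/2}/(16\sqrt R)$. Set
$$k=\lfloor m/(64R)\rfloor,\qquad b=\lceil17m^{3/2}/k\rceil=O(R\sqrt m).$$
For large $C$, we have $\Delta\ge m$, $m>16R$ and $b\le k$.

Let $\lambda_i=\max_{\boldsymbol v\in V\setminus\{0\}}v_i^2/\|\boldsymbol v\|^2$ be the leverage of agent $i$. Keeping only the ordinary agents in the denominator gives
$$\lambda_i\le\frac1m+\frac{12\,(x_i-(m+1)/2)^2}{m(m^2-1)}.$$
This is at most $4/m$ for an ordinary agent, and at most $1/m+1/(16R)$ for the remote agent. Call a set $T$ *small* if it consists of the remote agent and at most $2k$ ordinary agents. Every small set has $\lambda(T):=\sum_{i\in T}\lambda_i<1/(4R)$.

Fix a mechanism with ratio at most $R$ and finite sensitivity $K$. Fix a line $f_0$ at which $h$ is differentiable, and let $g$ be its derivative there, a linear functional on lines.

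*Step 1: small sets can be outvoted.* We claim that, for small $T$, every vector in $[-1,1]^T$ extends to some $\boldsymbol t\in[-1,1]^n$ with
$$\sum_it_iw_iu(x_i)=g(u)\qquad\text{for all lines }u.\tag{7}$$
By convexity, it suffices to consider a sign vector $\boldsymbol s\in\{\pm1\}^T$. Let the labels be $f_0(x_i)+\eta s_i\sqrt{\lambda_i}$ on $T$ and $f_0(x_i)$ elsewhere, where $\eta>0$. The output $f$ satisfies
$$\|f-f_0\|\le(\sqrt R+1)\,\eta\sqrt{\lambda(T)}<\eta.$$
Thus $|f(x_i)-f_0(x_i)|<\eta\sqrt{\lambda_i}$, and the residuals on $T$ have signs $\boldsymbol s$. First-order optimality now gives (7), with $\boldsymbol t_T=\boldsymbol s$ and with a subgradient of $h$ at $f$ in place of $g$. As $\eta\to0$ these subgradients converge to $g$, and compactness proves the claim.

*Step 2: a short block has substantial weight.* Let $H$ consist of the remote agent and the $k$ ordinary agents of largest weight. Call the other agents *light*. Apply (7) with $u\equiv1$, once with $\boldsymbol t_H=1$ and once with $\boldsymbol t_H=-1$. Subtracting shows that the light agents weigh at least as much in total as $H$.

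Some weight is positive, since otherwise the mechanism ignores the labels and has infinite ratio. Hence some light weight is positive. Rescale $\Phi$ so that the largest light weight is $1$. The light agents then weigh at least $k$ in total.

Divide $1,\dots,m$ into at most $2m/b$ blocks of at most $b$ consecutive agents. In some block, the set $W$ of light agents has total weight $\omega\ge kb/(2m)>8\sqrt m$. We claim that
$$\sum_{i\in W}w_i|u(x_i)|>2\max_{1\le x\le m}|u(x)|\qquad\text{for all lines }u\ne0.\tag{8}$$
This is clear for constant $u$. Otherwise rescale so that $u(x)=x-x_0$, and let $\rho=\min_{i\in W}|x_i-x_0|$. The left side is at least $\omega\rho\ge4\rho$. Also, at most $\omega/2$ integers lie at distance less than $\omega/4-1/2$ from $x_0$, and each carries weight at most $1$. So the left side is at least $(\omega/2)(\omega/8)>4m$. Averaging the two bounds shows that it exceeds $2(\rho+m)$, which proves (8).

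*Step 3: the block can control the line.* The set $H\cup W$ is small. Prescribe $\boldsymbol t_H=1$ and $\boldsymbol t_W=0$, and take an extreme point of the polytope of extensions satisfying (7). Since (7) consists of two equations, at most two of the remaining coordinates lie in $(-1,1)$, and they belong to light agents. Round each to a nearest sign. By (8), the resulting signs $(s_i)_{i\notin W}$ satisfy
$$\Big|\sum_{i\notin W}s_iw_iu(x_i)-g(u)\Big|<\sum_{i\in W}w_i|u(x_i)|\qquad\text{for all lines }u\ne0.\tag{9}$$

Fix the labels outside $W$ at $f_0(x_i)+s_i$. If the labels in $W$ lie on a line $f$ sufficiently close to $f_0$, then all directional derivatives of $\Phi_{\boldsymbol y}$ at $f$ are positive. This follows from (9) and the convergence of the subgradients of $h$ to $g$. The mechanism therefore returns $f$.

*Step 4: amplification.* Moving a label without reaching or crossing the fitted line does not change the output. Indeed, it changes $\Phi_{\boldsymbol y}$ by a constant near that line, and both the minimization and the tie-breaking are convex problems.

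Let $u_0$ be the line of small slope $\eta>0$ that vanishes at the midpoint of the block. Then $|u_0|\le\eta b/2$ on $W$, while $u_0\ge\eta\Delta/2$ at the remote agent. For $\zeta>0$ and $\tau\in[0,1]$, give each $i\in W$ the label
$$f_0(x_i)+\tau u_0(x_i)+\zeta x_i^2.$$
These points lie on a parabola, so at most two are on the fitted line. For a sufficiently small change in $\tau$, update those labels first. Updating the others afterwards has no effect. Hence the remote agent's outcome moves at rate at most $2K\cdot\eta b/2$ at every $\tau$, and by at most $K\eta b$ in total.

As $\zeta\to0$, Step 3 and continuity show that the outputs at $\tau=0$ and $\tau=1$ tend to $f_0$ and $f_0+u_0$. Thus $K\eta b\ge\eta\Delta/2$, and $K\ge\Delta/(2b)=\Omega(n/R^{3/2})$. ∎

## 4 Future Work

Three gaps remain. First, the deterministic upper bound loses a factor of $(d+1)^{O(d)}$. We do not know whether a deterministic mechanism can have both its ratio and its sensitivity bounded by polynomials, in $d$ and in $(n,d)$ respectively. Second, for $K>\sqrt{n/(d+1)}$, Theorem 2 gives ratio $O(d^2)$, while the lower bound is $\Omega(d)$ [10]. Third, Theorem 1 uses agents with outlying features, and it leaves open the trade-off for well-spread features in high dimensions. We also have not shown that the Gaussian-noise bound in Theorem 1 is tight, or that our constructions can be computed in time polynomial in $d$.
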